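# Rapid mixing implies sample efficiency for tempered Thompson sampling with Gaussian process priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo (MCMC) lets Thompson sampling run in high dimension without enumerating a mesh. The usual regret bounds, however, contain the maximum information gain and can be vacuous at every polynomial horizon. We show that rapid mixing of the sampler is enough to remove this term. We study Bayesian regret under a known Gaussian process prior of bounded variance, with Gaussian noise, when each query is drawn from the Gibbs measure of a posterior sample.

Our first theorem allows any finite domain $\mathcal X$, any kernel and any symmetric proposal. Suppose the Metropolis chain at inverse temperature $8\log|\mathcal X|/\varepsilon$ has relaxation time at most $\tau$, except with inverse polynomial prior probability. Then $\mathrm{poly}(\tau,\log|\mathcal X|,1/\varepsilon)$ evaluations give average regret $\varepsilon$. This implication fails for non-Gaussian priors. Our second theorem treats smooth kernels on convex bodies, spheres and other compact sets in $\mathbb R^d$. On the first two, with Lipschitz sample paths, a dimension-free bound on the normalized low-temperature Langevin relaxation time gives regret $\tilde O(d\sqrt T)$, the optimal rate for linear bandits.

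## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by maintaining a Gaussian process (GP) posterior over it. Thompson sampling (TS) chooses each query by maximizing a random draw from that posterior.

In high dimension, TS meets two obstacles. The first is computational: an accurate mesh has exponentially many points. The second is statistical: the standard regret bounds involve the maximum information gain $\gamma_T$, which for common kernels can be proportional to $T$ at every polynomial horizon.

Yi et al. (2024) proposed MCMC-BO, which replaces the mesh by a few points moved with Metropolis or Langevin transitions. Their aim was a regret guarantee that scales with the dimension while using few candidates per round. Their bound assumes enough transitions for the chain to converge, and it still contains $\gamma_T$. This leaves a basic question. If the chain does converge in polynomial time, can TS still need exponentially many evaluations?

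For Gaussian priors and chains run on a posterior sample, we show that it cannot. A learner could of course exploit fast mixing by running the chain on the true objective and measuring every point along the way. TS does not do this. It runs the chain on a simulated function and measures only the endpoint, so it may never see the slopes that guide the chain. For non-Gaussian priors this can cost an exponential factor (Section 6.2).

Our contributions are the following.

- For every GP prior of bounded variance on a finite set, we bound the regret of tempered TS in terms of the Metropolis relaxation time, the temperature and $\log|\mathcal X|$ (Theorem 1). No smoothness, eigenvalue decay or low-dimensional structure is assumed. Polynomial relaxation time at low temperature gives polynomially many evaluations and candidate points (Corollary 1).
- For smooth kernels with bounded normalized Langevin relaxation time, we show that the information ratio is of order $d$, up to explicit temperature and failure terms (Theorem 2). The kernel may have infinite rank.
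- We verify the Langevin condition for two standard families of priors. For them the regret is $O(d\sqrt{T\log(eT/d)})$ when $d\le T\le e^{cd}$ (Corollary 2).

All results concern Bayesian regret with a correctly specified prior. Our chain keeps one consistent posterior sample during each round. We make no claim about the memoryless pairwise acceptance rule of Yi et al.

## 2 Related Work

Regret bounds for GP bandits usually pass through $\gamma_T$ (Srinivas et al., 2010; Russo and Van Roy, 2014; Chowdhury and Gopalan, 2017). Takeno and Iwazaki (2026) give recent refinements for TS. Practical high-dimensional methods use trust regions (Eriksson et al., 2019), lengthscales of order $\sqrt d$ (Hvarfner et al., 2024) or adaptive candidates (Fan and Pleiss, 2026). Wu et al. (2023) prove rates with polynomial dependence on $d$ for reaching stationary points. Our benchmark is the global maximum. Langevin TS (Mazumdar et al., 2020; Xu et al., 2022) runs the chain over model parameters and uses mixing to control sampling error.

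The closest statistical work is the information-ratio analysis of Russo and Van Roy (2016). Dong and Van Roy (2018) combine it with rate distortion to obtain $O(d\sqrt{T\log T})$ regret for linear bandits. We use this framework, but control the ratio through mixing instead of the rank of the model. Bakhtiari et al. (2025) show that TS can fail for high-dimensional convex bandits with general priors, so a benign landscape alone is not enough.

We borrow several other ideas. Lemma 2 uses the selection-bias inequality of Russo and Zou (2016). Lemma 3 is inspired by the revealment method of Schramm and Steif (2010), and uses the Gaussian interpolation familiar from disorder chaos (Chatterjee, 2014). Lemma 4 follows a matrix-valued martingale, in the spirit of stochastic localization (Eldan, 2013).

## 3 Background

### 3.1 Modeling with Gaussian processes

Let $\mathcal X$ be a finite set or a compact subset of $\mathbb R^d$, with a probability measure $\nu_0$ of full support. The objective $f\sim\mathrm{GP}(m,k)$ has continuous paths, and $k(x,x)\le1$. Round $t$ reveals $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The data after round $t$ are denoted by $\mathcal D_t$.

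Write $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\phi$ taking values in $\ell^2$. Given $\mathcal D_{t-1}$, the objective has the law of

$$f=\mu+g,\qquad g(x)=\sum_iG_i\psi_i(x),\qquad \psi=\Big(I+\sigma^{-2}\sum_{s<t}\phi(x_s)\phi(x_s)^\top\Big)^{-1/2}\phi. \tag{1}$$

Here $\mu$ is the posterior mean and the $G_i$ are independent standard Gaussians. By the Itô–Nisio theorem, the series converges in the uniform norm, almost surely and in $L^1$. Since $\psi$ is a linear contraction of $\phi$, we have $|\psi|\le1$.

### 3.2 Gaussian process and Thompson sampling

Fix an inverse temperature $\beta\ge1$ and define the Gibbs measure $\nu_f\propto e^{\beta f}\nu_0$. *Tempered TS* draws $\tilde f$ from the posterior and queries $x_t\sim\nu_{\tilde f}$. Its Bayesian regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big).$$

We measure the size of the domain by any number $H$ with

$$H\ge\mathbb E\Big[\beta\max f-\log\int e^{\beta f}d\nu_0\Big]. \tag{2}$$

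For the uniform measure on a finite set, $H=\log|\mathcal X|$ works. For Lipschitz paths on a convex body or a sphere, $H$ is of order $d$ times a logarithm (Appendix E).

### 3.3 Markov Chain Monte Carlo

*Metropolis setting.* Here $3\le|\mathcal X|<\infty$, $\nu_0$ is uniform and $H=\log|\mathcal X|$. Let $q$ be any symmetric stochastic matrix that does not depend on $f$. From $x$, propose $y\sim q(x,\cdot)$ and accept with probability $h(\beta(f(y)-f(x)))$, where $h(z)=1/(1+e^{-z})$. This is Barker's form of the Metropolis rule. Let $t_{\rm rel}(f)$ be the inverse spectral gap of the chain. The usual Metropolis rule changes it by at most a factor of two.

Write $\nu=\nu_f$. The inequality $\frac{ab}{a+b}(u-v)^2\le au^2+bv^2$ gives

$$\sum_{x,y}q(x,y)\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\big(u(x)-u(y)\big)^2\le2\,\mathrm{Var}_\nu(u). \tag{3}$$

The left side is twice the Dirichlet form, so the chain has nonnegative spectrum. After $L$ steps from a law $\nu'$, its total variation distance from $\nu$ is therefore at most $e^{-L/t_{\rm rel}(f)}\sqrt{\chi^2(\nu'\|\nu)}$.

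*Langevin setting.* Here $\mathcal X\subset\mathbb R^d$ is compact, with diameter $\rho$. Let $t_{\rm rel}(f)$ be the least $\tau$ such that

$$\beta\,\mathrm{Var}_{\nu_f}(u)\le\tau\int|\nabla u|^2d\nu_f\qquad\text{for all }u\in C^1(\mathbb R^d). \tag{4}$$

For uniform $\nu_0$ on a convex body, this is the relaxation time of the reflected diffusion $dX=\nabla f(X)\,ds+\sqrt{2/\beta}\,dB$. On a sphere it is at most the relaxation time of the intrinsic diffusion.

In this setting we assume that $\phi$ extends to a $C^2$ map on $\mathbb R^d$, and that $|\partial_u\partial_v\phi|\le K$ on the convex hull of $\mathcal X$ for all unit vectors $u,v$. Thus $K$ bounds the prior standard deviation of second derivatives. At lengthscale $\ell$, we have $K=\sqrt3/\ell^2$ for the squared exponential kernel and $K=5/\ell^2$ for the Matérn-5/2 kernel.

## 4 Algorithm Design

Algorithm 1 implements tempered TS in the Metropolis setting. It draws the posterior sample only at the points that the chain inspects.

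**Algorithm 1 (TS with MCMC transitions).** The inputs are $\beta$, the proposal $q$ and a transition number $N$. In each round $t$:

1. Draw $x\sim\nu_0$, and draw $\tilde f(x)$ from the posterior given $\mathcal D_{t-1}$.
2. Repeat $N$ times:
   - Propose $y\sim q(x,\cdot)$.
   - Draw $\tilde f(y)$ from the posterior, conditioned on the values of $\tilde f$ already drawn in this round.
   - Set $x\leftarrow y$ with probability $h(\beta(\tilde f(y)-\tilde f(x)))$.
3. Query $x_t=x$ and discard $\tilde f$.

Sequential conditioning produces the same law as drawing all of $\tilde f$ in advance. A round inspects at most $N+1$ candidates. Apart from proposals and evaluations of $m$ and $k$, it takes $O((N+t)^3)$ arithmetic operations and $O((N+t)^2)$ storage.

We first analyze exact draws from $\nu_{\tilde f}$. Corollary 1 accounts for finite $N$.

## 5 Convergence Guarantee

**Notation and assumption.** We say that *Mix*$(\tau,\delta)$ holds if

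$$\mathbb P\big(t_{\rm rel}(f)>\tau\big)\le\delta.$$

This condition concerns only the prior, at the single temperature used by the algorithm.

Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal D_{t-1}$. With $\psi$ as in (1), define

$$\pi_t=\mathbb E_t\nu_f,\qquad A_t=\beta\,\mathbb E_t\mathrm{Cov}_{\nu_f}(\psi),\qquad p_t=\mathbb P_t\big(t_{\rm rel}(f)>\tau\big).$$

Then $\pi_t$ is the law of the next query, and Mix$(\tau,\delta)$ gives $\mathbb Ep_t\le\delta$. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. In this section, $C$ denotes a universal constant.

### 5.1 Overview of Proof

Complete proofs are in the appendices. The starting point is that one positive semidefinite operator controls both regret and information.

**Lemma 1.** *Tempered TS satisfies*

$$R_T\le\frac{HT}\beta+\sum_{t\le T}\mathbb E\,\mathrm{Tr}A_t,\qquad\sum_{t\le T}\mathbb E\|A_t\|_F^2\le2(1+\sigma^2)H.$$

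It remains to exclude a posterior for which $A_t$ has large trace but tiny Frobenius norm. In the Metropolis setting, we compare two draws from the same Gibbs measure with two draws from independent ones:

$$\Delta_t=\mathrm{TV}\big(\mathbb E_t[\nu_f\otimes\nu_f],\ \pi_t\otimes\pi_t\big).$$

If these two pairs look alike, the regret is already at the level set by the temperature.

**Lemma 2.** *In the Metropolis setting, $\mathrm{Tr}A_t\le\min\{\sqrt{2H},\ 2H/\beta+2\beta\Delta_t\}$.*

The next lemma is the main step. A rapidly mixing chain can follow the Gibbs measure while an independent posterior sample is slowly rotated into $f$. The states it visits have laws essentially dominated by $2\pi_t$. If $\|A_t\|_F$ is tiny, two such runs inspect nearly uncorrelated Gaussian variables. They then cannot tell whether they were run on the same function.

**Lemma 3.** *In the Metropolis setting, let $\eta\in(0,1)$ and put*

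$$J=\Big\lceil5\beta\sqrt{2H+2\log(1/\eta)}\Big\rceil,\qquad n=J\big\lceil\tau\log(J/\eta)\big\rceil.$$

*Then $\Delta_t\le24\eta+6Jp_t+8\beta n^3\|A_t\|_F/\eta$.*

For smooth kernels we show more. Up to error terms, a constant fraction of the trace of $A_t$ lies in $O(d)$ directions. The constants depend on the normalized relaxation time

$$\kappa=\tau K\sqrt d.$$

**Lemma 4.** *In the Langevin setting,*

$$\mathrm{Tr}A_t\le Ce^{C\kappa^2}\Big(\sqrt d\,\|A_t\|_F+\frac d\beta+(1+K\rho^2\sqrt d)\,\beta^2p_t\Big).$$

These lemmas give our main results.

**Theorem 1.** *In the Metropolis setting, assume Mix$(\tau,\delta)$ with $\tau\ge1$. For every $T$, tempered TS satisfies*

$$R_T\le\Big(\frac{4H}\beta+C\beta^3\delta\Big)T+C\,\tau^3\beta^7H\log^5(e\beta)\sqrt{(1+\sigma^2)T}.$$

**Corollary 1.** *In the Metropolis setting, let $\varepsilon\in(0,1)$, $\beta=8H/\varepsilon$, $\tau\ge1$ and $\Xi=\tau+H+\|m\|_\infty+\sigma+1/\varepsilon$. If Mix$(\tau,\Xi^{-C})$ holds, then Algorithm 1, with suitable $N,T\le\Xi^C$, has Bayesian regret at most $\varepsilon T$.*

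A mesh of $[0,1]^d$ with $M$ points per axis has $H=d\log M$. On such a mesh, a relaxation time polynomial in $d$ therefore gives polynomial sample complexity. We have not optimized the exponents.

**Theorem 2.** *In the Langevin setting, assume Mix$(\tau,\delta)$. For every $T$, tempered TS satisfies*

$$R_T\le Ce^{C\kappa^2}\Big(\sqrt{(1+\sigma^2)\,dHT}+\frac{(d+H)T}\beta+(1+K\rho^2\sqrt d)\,\beta^2\delta T\Big).$$

When $\kappa=O(1)$, $H=\tilde O(d)$, $\beta$ is of order $\sqrt T$ and the last term is negligible, this is $\tilde O(d\sqrt T)$. For a linear kernel on the sphere we have $K=0$, so we may let $\tau\to\infty$ and $\delta\to0$. This recovers the linear-bandit rate, which is optimal up to logarithms (Rusmevichientong and Tsitsiklis, 2010).

## 6 Examples

### 6.1 High-Dimensional Smooth Priors

**Corollary 2.** *Fix $\sigma$ and a unit-variance kernel of lengthscale $\ell$. Let $\nu_0$ be uniform, and consider either of the following priors.*

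*(a) The domain is a convex body of diameter at most one. The kernel is squared exponential, or Matérn with smoothness greater than two. The mean is $m(x)=-\frac\lambda2\sqrt d\,|x-x_0|^2$, where $x_0\in\mathcal X$ and $\lambda$ is a fixed constant, large enough in terms of the kernel.*

*(b) The domain is the unit sphere, $m=0$, and the kernel is squared exponential with $\ell>1$.*

*There are constants $c,C_0,C_1>0$, independent of $d$ and $T$, with the following property. For all large $d$ and $d\le T\le e^{cd}$, tempered TS with $\beta=C_0\sqrt{T\log(eT/d)}$ satisfies*

$$R_T\le C_1\,d\sqrt{T\log(eT/d)}.$$

After rescaling, case (a) includes $[0,1]^d$ with lengthscale $\ell\sqrt d$. In both cases, $O_\varepsilon(d)$ evaluations give average regret $\varepsilon\sqrt d$. The trivial bound is of order $\sqrt d$.

Information gain does not explain this rate. In case (b), take $T\le d^a$ unit vectors whose inner products are at most $d^{-1/3}$ in absolute value. For a fixed integer $j>3a$, the degree-$j$ part of the kernel has a Gram matrix close to a multiple of the identity. Hence $\gamma_T\ge c_aT$ for large $d$, and the usual bound $\sqrt{dT\gamma_T}$ has the trivial order $\sqrt d\,T$.

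### 6.2 A Non-Gaussian Prior

**Proposition 1.** *For every $n\ge2$ there are a set of fewer than $2^{n+1}$ points, a symmetric proposal and a prior on $[0,1]$-valued functions with the following property. For every $\beta\ge8n$, we have $t_{\rm rel}(f)\le24n$ surely, yet tempered TS has $R_T\ge T/2$ for all $T\le2^{n-2}$.*

Taking $\beta=100n$ shows that Theorem 1 is false without the Gaussian assumption.

## 7 Conclusion and Future Work

For Gaussian priors, rapid mixing at low temperature makes tempered TS sample efficient as well as computable. Polynomial Metropolis relaxation gives polynomial sample complexity for arbitrary kernels. For smooth kernels on convex bodies and spheres, bounded normalized Langevin relaxation gives the linear-bandit rate.

We do not know the best exponents in Theorem 1, or whether the factor $e^{C\kappa^2}$ in Theorem 2 can be made polynomial. Misspecified priors also remain open.

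## Appendix A. Regret and information

When a round is fixed, we condition on $\mathcal D_{t-1}$ and drop the index $t$. We use the standard inequality

$$\mathrm{KL}\big(Q\,\|\,\mathcal N(a,s^2I)\big)\ge\frac{|\mathrm{mean}(Q)-a|^2}{2s^2}, \tag{5}$$

which follows from the variational formula for entropy with a linear test function.

**Proof of Lemma 1.** Draw a reference point $Z\sim\nu_f$, conditionally independent of the whole run given $f$. We have

$$\beta\Big(\max f-\int f\,d\nu_f\Big)+\mathrm{KL}(\nu_f\|\nu_0)=\beta\max f-\log\int e^{\beta f}d\nu_0.$$

Both terms on the left are nonnegative. By (2), $\mathbb E[\max f-f(Z)]\le H/\beta$ and $I(Z;f)\le\mathbb E\,\mathrm{KL}(\nu_f\|\nu_0)\le H$.

Fix a round. The query $x_t$ is independent of $(f,Z)$, and both $x_t$ and $Z$ have law $\pi$. Differentiating a Gibbs average gives

$$\nabla_G\int u\,d\nu_f=\beta\,\mathrm{Cov}_{\nu_f}(u,\psi). \tag{6}$$

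Gaussian integration by parts then yields $\mathbb E[G_i\psi_j(Z)]=A_{ij}$. Hence

$$\mathbb E[f(Z)-f(x_t)]=\mathbb E\,g(Z)=\mathrm{Tr}A,$$

which proves the first claim.

Let $U(x,z)=\mathbb E[g(x)\mid Z=z]$. Given $x_t$, the observation $y_t$ is Gaussian with variance at most $1+\sigma^2$. By (5),

$$2(1+\sigma^2)\,I(Z;x_t,y_t)\ge\iint U(x,z)^2\,d\pi\,d\pi\ge\iint U(x,z)U(z,x)\,d\pi\,d\pi.$$

Let $(G',g',Z')$ be an independent copy of $(G,g,Z)$. The last integral equals

$$\mathbb E[g(Z')g'(Z)]=\sum_{i,j}\mathbb E[G_i\psi_j(Z)]\,\mathbb E[G'_j\psi_i(Z')]=\|A\|_F^2.$$

By the chain rule and data processing, the expected information terms sum to $I(Z;\mathcal D_T)\le I(Z;f)\le H$. ∎

**Proof of Lemma 2.** Put $r=\mathrm{Tr}A$ and $\bar\psi=\int\psi\,d\pi$. As $\mathcal X$ is finite, we may take $G$ finite-dimensional. By (5), $\mathbb E|\mathbb E[G\mid Z]|^2\le2I(Z;G)\le2H$. Since $r=\mathbb E\langle G,\psi(Z)-\bar\psi\rangle$, Cauchy–Schwarz gives

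$$r^2\le2H\,\mathbb E|\psi(Z)-\bar\psi|^2.$$

The last expectation is at most one, so $r\le\sqrt{2H}$. By the law of total variance, it also equals $r/\beta+V$, where

$$V=\int\langle\psi(x),\psi(y)\rangle\,d\big(\mathbb E[\nu_f\otimes\nu_f]-\pi\otimes\pi\big)\le2\Delta.$$

If $r>2H/\beta$, dividing by $r$ gives $r\le2H/\beta+2HV/r\le2H/\beta+\beta V$. ∎

## Appendix B. Proof of Lemma 3

Put $L=\lceil\tau\log(J/\eta)\rceil$, so that $n=JL$.

**Step 1: open proposals.** For an ordered pair $e=(x,y)$, define

$$\alpha(e)=\pi(x)q(x,y),\qquad\varphi(e)=\mathbb E\big[\nu_f(x)\,q(x,y)\,h(\beta(f(y)-f(x)))\big].$$

These are the probabilities of proposing $e$, and of proposing and accepting $e$, at equilibrium and averaged over $f$. Call $e$ *open* if $\varphi(e)\ge(\eta/n)\alpha(e)$, and *closed* otherwise. This classification does not depend on $G$. The closed pairs have total $\varphi$-mass at most $\eta/n$.

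Set $w_e=\psi(y)-\psi(x)$ for open $e$, and $w_e=0$ for closed $e$. Applying (3) to linear functionals of $\psi$ gives

$$\sum_e\alpha(e)w_ew_e^\top\preceq\frac n\eta\sum_e\varphi(e)w_ew_e^\top\preceq\frac{2n}{\eta\beta}A.$$

Since $\alpha$ is a probability measure, Cauchy–Schwarz yields

$$\sum_{e,e'}\alpha(e)\alpha(e')|\langle w_e,w_{e'}\rangle|\le\Big\|\sum_e\alpha(e)w_ew_e^\top\Big\|_F\le\frac{2n}{\eta\beta}\|A\|_F. \tag{7}$$

**Step 2: a local sampler.** Let $g^0$ be an independent copy of $g$, and set

$$f_j=\mu+\cos\Big(\frac{\pi j}{2J}\Big)g^0+\sin\Big(\frac{\pi j}{2J}\Big)g,\qquad j=0,\dots,J.$$

(In these angles and in Step 3's exponent, $\pi$ is the numerical constant.) Every $f_j$ has the law of $f$. Moreover $f_J=f$, and $f_0$ does not depend on $G$.

The *local run* starts from a point drawn from $\nu_{f_0}$. In stage $j=1,\dots,J$ it makes $L$ transitions of the chain for $f_j$, except that it rejects every closed proposal. It outputs its last state. This sampler is used only in the proof.

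**Step 3: comparison with an ideal run.** Let $\mathcal E$ be the event that $t_{\rm rel}(f_j)\le\tau$ for $1\le j\le J$ and

$$\max_x\big(g(x)^2+g^0(x)^2\big)\le2H+2\log(1/\eta).$$

A union bound gives $\mathbb P(\mathcal E^c)\le Jp+\eta$. On $\mathcal E$, the choice of $J$ gives $2\beta\|f_j-f_{j-1}\|_\infty\le\pi/5<\log2$. Hence $\nu_{f_{j-1}}\le2\nu_{f_j}$.

The *ideal run* differs from the local run in two ways. It treats closed proposals by the ordinary acceptance rule. Also, after each stage $j$ it corrects its state by a maximal coupling, so that the state has exactly the law $\nu_{f_j}$ given $(g,g^0)$. In particular, its output has law $\nu_f$ given $(g,g^0)$.

Condition on $(g,g^0)\in\mathcal E$. Stage $j$ of the ideal run starts from a law at most $2\nu_{f_j}$, and stationarity preserves this bound throughout the stage. We draw three conclusions.

- Each stage starts at $\chi^2$-distance at most one from equilibrium. Its correction therefore changes the state with probability at most $e^{-L/\tau}\le\eta/J$.
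- At any given step, the probability that $\mathcal E$ holds and $e$ is proposed is at most $2\alpha(e)$.
- At any given step, the probability that $\mathcal E$ holds and $e$ is proposed and accepted is at most $2\varphi(e)$.

Drive both runs with the same randomness. They agree unless a correction changes the state or a closed proposal is accepted. So, except with probability

$$\zeta:=(Jp+\eta)+\eta+2\eta=Jp+4\eta,$$

the event $\mathcal E$ holds and the two runs have the same proposals, decisions and output.

**Step 4: two local runs.** A transcript $\omega$ of the local run consists of $g^0$, the initial point, the proposed pairs $e_1,\dots,e_n$ and the decisions. Let $Q_G(\omega)$ be its probability given $G$ and $g^0$.

As a function of $G$, this probability is a constant times one logistic factor for each open proposal. Since $1-h(z)=h(-z)$ and $|(\log h)'|\le1$,

$$\nabla_GQ_G(\omega)=\beta\,Q_G(\omega)\sum_{i=1}^nc_iw_{e_i},\qquad|c_i|\le1. \tag{8}$$

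The coefficients $c_i$ depend on $G$, but the vectors $w_{e_i}$ do not.

Fix two transcripts $\omega,\omega'$. Let $G_s=sG+\sqrt{1-s^2}\,G'$, with $G'$ an independent copy of $G$. Put

$$u(s)=\mathbb E[Q_G(\omega)Q_{G_s}(\omega')],\qquad X(\omega,\omega')=\beta^2\sum_{i,i'}|\langle w_{e_i},w_{e'_{i'}}\rangle|.$$

Gaussian interpolation and (8) give

$$u'(s)=\mathbb E\langle\nabla Q_G(\omega),\nabla Q_{G_s}(\omega')\rangle\ge-X\,u(s).$$

Thus $u(1)\ge e^{-X}u(0)$.

Let $\mathbf P_1$ be the law of two local runs that share $G$ and are otherwise independent. Let $\mathbf P_0$ be the law of two fully independent local runs. We have shown that $\mathbf P_1\ge e^{-X}\mathbf P_0$, so

$$\mathrm{TV}(\mathbf P_1,\mathbf P_0)\le\mathbb E_{\mathbf P_0}\min(1,X).$$

The expectation is over independent runs, so Step 3 applies to each run separately. With (7), it gives

$$\mathrm{TV}(\mathbf P_1,\mathbf P_0)\le2\zeta+4\beta^2n^2\cdot\frac{2n}{\eta\beta}\|A\|_F.$$

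By Step 3, the pair of outputs under $\mathbf P_1$ is within $2\zeta$ of $\mathbb E[\nu_f\otimes\nu_f]$ in total variation. Under $\mathbf P_0$ it is within $2\zeta$ of $\pi\otimes\pi$. Therefore $\Delta\le6\zeta+8\beta n^3\|A\|_F/\eta$. ∎

## Appendix C. Proof of Lemma 4

We may assume that $G$ is finite-dimensional. Indeed, truncations of (1) converge uniformly, so the density ratios of their Gibbs measures to $\nu_f$ tend uniformly to one. The probability that their relaxation time exceeds $2\tau$ therefore has limit superior at most $p$. Their operators $A$ converge in nuclear norm, and replacing $\tau$ by $2\tau$ only changes $C$.

Write $\nu=\nu_f$ and $r=\mathrm{Tr}A\le\beta$. Call $G$ *good* if (4) holds with constant $\tau$. We repeatedly use the Cauchy–Schwarz bound

$$\|\mathrm{Cov}(U,V)\|_F^2\le\|\mathrm{Cov}(U)\|_{\rm op}\,\mathrm{Tr}\,\mathrm{Cov}(V). \tag{9}$$

**Step 1: spread of the queries.** Let $\bar x=\int x\,d\pi$ and $v=\int|x-\bar x|^2d\pi$. The law of total variance, the Gaussian Poincaré inequality and (6) give

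$$v\le\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}_\nu(x)+\mathbb E\|\beta\,\mathrm{Cov}_\nu(x,\psi)\|_F^2.$$

For good $G$ we have $\beta\,\mathrm{Cov}_\nu(x)\preceq\tau I$. For every $G$ we have $\mathrm{Tr}\,\mathrm{Cov}_\nu(x)\le\rho^2$. By (9),

$$v\le\tau(r+d/\beta)+2\beta^2\rho^2p. \tag{10}$$

**Step 2: removing $O(d)$ directions.** The Jacobian $D\psi$ is $K$-Lipschitz in operator norm on the convex hull of $\mathcal X$. Hence

$$S=\int\big(D\psi(x)-D\psi(\bar x)\big)\big(D\psi(x)-D\psi(\bar x)\big)^\top d\pi$$

has trace at most $dK^2v$. Let $j=d\lceil1+4\kappa^4e^{8\kappa^2}\rceil$. Let $\Pi$ project onto the span of the range of $D\psi(\bar x)$ and the top $j$ eigenvectors of $S$. Put

$$a=\mathrm{Tr}(\Pi A)\le\sqrt{j+d}\,\|A\|_F.$$

Define

$$\Gamma(x)=(I-\Pi)D\psi(x),\qquad M=\int\Gamma\,d\nu,\qquad W=MM^\top.$$

The matrix $W$ has rank at most $d$, and $0\preceq\mathbb EW\preceq(I-\Pi)S(I-\Pi)$. The squared eigenvalues of $S$ beyond the first $j$ sum to at most $(\mathrm{Tr}S)^2/j$. Therefore

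$$\|\mathbb EW\|_F\le dK^2v/\sqrt j. \tag{11}$$

For good $G$,

$$\tau\int\|\Gamma-M\|_F^2\,d\nu\le\tau dK^2\,\mathrm{Tr}\,\mathrm{Cov}_\nu(x)\le\kappa^2d/\beta. \tag{12}$$

Apply (4) to the coordinates of $(I-\Pi)\psi$. Using (12) and $\|M\|_F^2=\mathrm{Tr}W\le\sqrt d\,\|W\|_F$, we obtain

$$r\le a+\tau\sqrt d\;\mathbb E\|W\|_F+\kappa^2d/\beta+\beta p. \tag{13}$$

It remains to compare $\mathbb E\|W\|_F$ with $\|\mathbb EW\|_F$.

**Step 3: differentiating $M$.** For a unit vector $e\in\mathbb R^d$, (6) gives $\nabla_G(Me)=\beta\,\mathrm{Cov}_\nu(\Gamma e,\psi)$. We split this as $S_1e+S_2e$, with both parts linear in $e$. For good $G$, put

$$S_1e=\beta\,\mathrm{Cov}_\nu(\Gamma e,x)\,M^\top,\qquad S_2e=\beta\,\mathrm{Cov}_\nu(\Gamma e,\psi-Mx).$$

For other $G$, put $S_1=0$ and $S_2e=\nabla_G(Me)$.

The map $x\mapsto\Gamma(x)e$ is $K$-Lipschitz. For good $G$, (4) therefore gives

$$\|\beta\,\mathrm{Cov}_\nu(\Gamma e)\|_{\rm op}\le\tau K^2,\qquad\|\beta\,\mathrm{Cov}_\nu(\Gamma e,x)\|_{\rm op}\le\tau K. \tag{14}$$

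Let $b=\sup_{|e|=1}\|S_2e\|_F^2$. The function $\psi-Mx$ is the orthogonal sum of $\Pi\psi$ and $(I-\Pi)\psi-Mx$, and the latter has Jacobian $\Gamma-M$. For good $G$ we combine (9), (14), (4) and (12). For other $G$, (9) gives $b\le\beta^2K^2\rho^2$. Thus

$$\mathbb Eb\le\tau K^2(a+\kappa^2d/\beta)+\beta^2K^2\rho^2p. \tag{15}$$

**Step 4: a martingale estimate.** Realize $G=B_1$ for a standard Brownian motion $B$. Let $\mathbb E_s$ denote conditioning on $B$ up to time $s$, and put $W_s=\mathbb E_sW$. By the Clark–Ocone formula, $dW_s=\mathbb E_s[\nabla_GW]\,dB_s$.

Let $e_1,\dots,e_d$ be the standard basis, and define

$$\mathcal T_l=\sum_iS_le_i\otimes Me_i,\qquad l=1,2.$$

By the product rule, $\nabla_GW$ is a sum of two index permutations of $\mathcal T_1+\mathcal T_2$. So

$$\|\mathbb E_s\nabla_GW\|_F^2\le8\|\mathbb E_s\mathcal T_1\|_F^2+8\|\mathbb E_s\mathcal T_2\|_F^2.$$

Let primes denote a copy that is conditionally independent given the past at time $s$. Put $Y=M^\top M'$, a $d\times d$ matrix. Then

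$$\|\mathbb E_s\mathcal T_l\|_F^2=\mathbb E_s\langle\mathcal T_l,\mathcal T_l'\rangle,\qquad\mathbb E_s\|Y\|_*^2\le d\,\mathbb E_s\|Y\|_F^2=d\|W_s\|_F^2.$$

The singular value decomposition of $Y$ gives

$$\langle\mathcal T_l,\mathcal T_l'\rangle=\sum_{i,i'}Y_{ii'}\langle S_le_i,S_l'e_{i'}\rangle\le\|Y\|_*\sup_{|e|=|e'|=1}\langle S_le,S_l'e'\rangle.$$

For $l=1$, the supremum is at most $\tau^2K^2\|Y\|_*$ by (14). For $l=2$, it is at most $\sqrt{bb'}$. Applying Cauchy–Schwarz to the second case,

$$\|\mathbb E_s\nabla_GW\|_F^2\le8\kappa^2\|W_s\|_F^2+8\sqrt d\,\|W_s\|_F\,\mathbb E_sb.$$

The function $\Phi(W)=(\|W\|_F^2+\epsilon^2)^{1/2}$ has Hessian at most $I/\Phi$. Itô's formula therefore gives

$$\frac d{ds}\mathbb E\Phi(W_s)\le4\kappa^2\,\mathbb E\Phi(W_s)+4\sqrt d\,\mathbb Eb.$$

Apply Grönwall's inequality and let $\epsilon\to0$:

$$\mathbb E\|W\|_F\le e^{4\kappa^2}\big(\|\mathbb EW\|_F+4\sqrt d\,\mathbb Eb\big). \tag{16}$$

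**Step 5: conclusion.** Put $\Theta=\tau dK^2\rho^2\beta^2p=\kappa K\rho^2\sqrt d\,\beta^2p$. Substituting (10), (11) and (15) into (16) gives

$$\tau\sqrt d\;\mathbb E\|W\|_F\le e^{4\kappa^2}\Big[\sqrt{d/j}\,\big(\kappa^2(r+d/\beta)+2\Theta\big)+4\kappa^2(a+\kappa^2d/\beta)+4\Theta\Big].$$

By the choice of $j$, the coefficient of $r$ is at most $1/2$. Insert this bound into (13), move $r/2$ to the left, and use $a\le\sqrt{j+d}\,\|A\|_F$. ∎

## Appendix D. Proofs of the main results

Lemma 1 and Cauchy–Schwarz give

$$\sum_{t\le T}\mathbb E\|A_t\|_F\le\sqrt{2(1+\sigma^2)HT}. \tag{17}$$

**Proof of Theorem 1.** If $\beta\le\sqrt H$, Lemma 2 gives $\mathrm{Tr}A_t\le\sqrt{2H}\le2H/\beta$, and Lemma 1 finishes the proof. Otherwise take $\eta=H/(48\beta^2)$. Lemmas 2 and 3 give

$$\mathrm{Tr}A_t\le\frac{3H}\beta+12\beta Jp_t+\frac{768\,\beta^4n^3}H\|A_t\|_F.$$

With $\Lambda=\log(e\beta)$, we have $J\le C\beta\sqrt{H+\Lambda}\le C\beta^2$ and $n\le C\tau\beta\sqrt H\,\Lambda^{3/2}$. Sum over $t$, and use Lemma 1, (17) and $\mathbb Ep_t\le\delta$. ∎

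**Proof of Theorem 2.** Sum Lemma 4 over $t$, and use the same three facts. ∎

**Proof of Corollary 1.** Write $\mathrm{osc}f=\max f-\min f$ and $\Omega^2=\mathbb E(\mathrm{osc}f)^2$. Then $\Omega\le2\|m\|_\infty+C\sqrt H$.

Let $\epsilon_N$ be the prior expectation of the total variation error after $N$ transitions from $\nu_0$. We have $\chi^2(\nu_0\|\nu_f)\le e^{\beta\,\mathrm{osc}f}$. Splitting according to whether $\mathrm{osc}f\le N/(\tau\beta)$ gives

$$\epsilon_N\le\delta+(\Omega\tau\beta/N)^2+e^{-N/(2\tau)}.$$

Couple Algorithm 1 with tempered TS. While their histories agree, use the same objective, noise and posterior draws, and couple the queries maximally. In the exact run, each posterior draw has the prior as its marginal law. The two runs therefore separate with probability at most $T\epsilon_N$. By Cauchy–Schwarz, their average regrets differ by at most $\Omega\sqrt{T\epsilon_N}$.

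In Theorem 1 we have $4H/\beta=\varepsilon/2$. Choose $T$, polynomial in $\Xi$, so that the last term there is at most $\varepsilon T/6$. Then choose $N$ and $1/\delta$ as large enough powers of $\Xi$ that $C\beta^3\delta\le\varepsilon/6$ and $\Omega\sqrt{T\epsilon_N}\le\varepsilon/6$. ∎

## Appendix E. Proofs for the examples

**Proof of Corollary 2.** Constants may now depend on the kernel, $\lambda$ and $\sigma$. Let $g=f-m$.

*Derivative bounds.* The one-dimensional marginals of the spectral measure do not depend on $d$, and they have a finite moment of order $4+2\alpha$ for some $\alpha\in(0,1]$. Hence $K\le C$. Moreover, the processes $\partial_ug(x)$ and $\partial_u^2g(x)$, indexed by $x\in\mathcal X$ and unit $u$, have bounded variance and canonical metric at most $C(|x-x'|^\alpha+|u-u'|)$. Dudley's bound shows that their expected suprema are at most $C\sqrt d$. By Gaussian concentration, the suprema themselves are at most $C\sqrt d$ with probability at least $1-e^{-d}$.

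*The entropy term.* For $s\le1$, the points of $\mathcal X$ within distance $s$ of a maximizer have $\nu_0$-measure at least $(s/3)^d$. The expected Lipschitz constant of $f$ is at most $C\sqrt d$. Taking $s=\sqrt d/\beta$ shows that (2) holds with

$$H=d\log(3\beta/\sqrt d)+Cd\le C'd\log(eT/d).$$

It now suffices to prove Mix$(C/\sqrt d,\,e^{-c_1d})$. Then $\kappa\le C$, and Theorem 2 gives the claim for small enough $c$.

*Case (a).* For large $\lambda$, the Hessian bound gives $\nabla^2f\preceq-\frac\lambda2\sqrt d\,I$ with probability at least $1-e^{-d}$. On this event, the Brascamp–Lieb inequality gives $t_{\rm rel}(f)\le2/(\lambda\sqrt d)$.

*Case (b).* On the sphere, the kernel is $\xi(\langle x,y\rangle)$ with $\xi(z)=e^{(z-1)/\ell^2}$. The condition $\ell>1$ is equivalent to $\xi'(1)>\xi''(1)$. Let $F=f/\sqrt d$. Huang and Sellke (2023, Theorem 1.6, with Definition 6 and Proposition 2.3) prove that, for each fixed small $\iota>0$, the following hold with probability $1-e^{-c_1d}$:

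- The first three derivatives of $F$ have operator norm at most $C$.
- The only critical points of $F$ on the sphere are its maximum and minimum. The Hessian eigenvalues there have modulus in $[1/C,C]$.
- Outside the $\iota$-neighborhoods of these two points, $|\nabla F|\ge c(\iota)>0$.

Here $C$ does not depend on $\iota$, and gradients and Hessians are now intrinsic. Fix $\iota$ so small that the Hessian remains uniformly definite on both neighborhoods. Let $B$ be the neighborhood of the maximum, and put $\theta=\beta\sqrt d\ge C_0d$, so that $\nu=\nu_f\propto e^{\theta F}\nu_0$.

Integration by parts and Young's inequality give

$$\int u^2\Big(\Delta F+\frac\theta2|\nabla F|^2\Big)d\nu\le\frac2\theta\int|\nabla u|^2d\nu.$$

The bracket is at least $-Cd$ on $B$. Near the minimum it is at least $cd$, by the Hessian bound. Elsewhere it is at least $cd$ once $C_0$ is large, by the gradient bound. Hence

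$$\int u^2d\nu\le C\int_Bu^2d\nu+\frac C\theta\int|\nabla u|^2d\nu.$$

Subtract a constant from $u$ so that $\int_Bu\,d\nu=0$. The Bakry–Émery inequality on the convex cap $B$ gives $\int_Bu^2d\nu\le(C/\theta)\int|\nabla u|^2d\nu$. Thus $t_{\rm rel}(f)\le C\beta/\theta=C/\sqrt d$. ∎

**Proof of Proposition 1.** Take the complete binary tree of depth $n$. Propose each neighbor with probability $1/3$, and stay in place with the remaining probability. Choose a leaf $z$ uniformly. Set $f(z)=1$ and $f=0$ on the other leaves. At internal vertices, set

$$f(v)=\frac12-\frac{\mathrm{dist}(v,z)}{4n}.$$

Every step away from $z$ lowers $f$ by at least $1/(4n)$, and so divides the Gibbs weight by at least four. For $v\ne z$, the branch consisting of $v$ and the vertices behind it therefore has mass at most $2\nu_f(v)$. The stationary flow from $v$ toward $z$ is at least $\nu_f(v)/6$. Paths have length at most $2n$, so the canonical path bound gives $t_{\rm rel}(f)\le24n$.

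Whatever the history, TS queries an internal vertex with probability at most $2^{n+1}e^{-\beta/2}\le2^{-n}$. Until it queries an internal vertex or $z$, its observations are pure noise. Compare it with a run that is always given pure noise, whose queries are independent of $z$. This shows that it queries an internal vertex or $z$ within $T$ rounds with probability at most $2T\,2^{-n}\le1/2$. Otherwise every round has regret one. ∎
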